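# Steering a MAP Receiver by Silence: Limits on the Lasting Impact in Remote Estimation of Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider push-based estimation of a finite ergodic Markov source over an i.i.d. erasure channel with feedback, where an error is penalized according to how long it has lasted. Existing work on this cost computes the maximum a posteriori (MAP) estimate from the content and age of the last packet. We ask what changes when the receiver knows the transmission policy and uses the exact posterior. The sensor can then move the estimate without delivering anything. We show that every source has a *critical erasure probability*. Below it, the error holding time can be bounded with probability one under any positive transmission budget. Above it, we give a necessary and sufficient condition for finite cost. At erasure probability $p_f$, a common penalty $a^\delta$ on errors of duration $\delta$ is tolerable for all sources if and only if $a\le(1+p_f)/(2p_f^2)$. The corresponding limit for age-based and zero-order hold estimators is $1/p_f$. Below the critical value and under nondegeneracy conditions, we find the exact asymptotic transmission frequency needed to meet a long deadline. Finally, for positively correlated symmetric sources with a common penalty, we bound the optimal cost from both sides, determine it on a lossless channel, and show that threshold policies can lose an unbounded factor.

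**Index Terms:** Age of consecutive error, maximum a posteriori estimator, implicit information, critical erasure probability.

## I. Introduction

In networked monitoring, a long error is often far more harmful than many short ones. Luo and Pappas model this by the *lasting impact*, a nondecreasing function of the time for which the current error has persisted [2]. In [1], they combine this cost with a MAP receiver and a constraint on the transmission frequency. Both papers obtain finite cost by assuming that the penalty in source state $i$ grows at a rate below $1/(M_{i,i}p_f)$, where $M$ is the transition matrix and $p_f$ is the erasure probability. Some such assumption looks unavoidable, because the source may stay put while the channel erases every packet.

The receiver in [1] is defined as a maximizer of the posterior. That posterior is then computed by propagating the last delivered state through $M$. This computation is exact when transmissions do not depend on the source. In a push-based system they do, and an empty slot is itself an observation. This paper asks: *which lasting impacts can be tolerated if the receiver uses the exact posterior?*

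Suppose the receiver assigns probability $0.6$ to "normal" and $0.4$ to "alarm," and $p_f=0.3$. In a designated slot, let the sensor transmit only if the state is normal. An empty slot leaves the weights $0.18$ and $0.4$, so the receiver declares an alarm. A true alarm is therefore detected with certainty, whatever the channel does. The price is a false alarm when a packet is lost. We call this use of silence *steering*. Our contributions, for finite irreducible aperiodic sources, are as follows.

(1) We identify a critical erasure probability $p^*$ of the source. If $p_f<p^*$, every penalty is tolerable under every positive budget. If $p_f>p^*$, feasibility is equivalent to the convergence of explicit series. The case $p_f=p^*$ is left open.

(2) For a penalty common to all errors, we determine the largest exponential growth rate that every source tolerates. Steering raises it from $1/p_f$ to $(1+p_f)/(2p_f^2)$.

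(3) We determine the price of steering for $p_f<p^*$, assuming a unique most likely state, a self-transition at some other state, and that $p_f$ avoids finitely many values. Keeping the holding time at most $L$ requires frequency $(\kappa+o(1))/L$, where $\kappa$ has a closed form on good channels. The same constant governs the blow-up of fast exponential costs at small budgets.

(4) For positively correlated symmetric sources with a common penalty, we bound the optimal cost by two linear functions of the budget, which coincide on a lossless channel. The optimal cost stays bounded as the budget vanishes, while that of threshold policies can diverge.

Section II discusses earlier work and Section III states the problem. Section IV contains the results, and Section V evaluates them on the examples of [1]. Section VI concludes.

## II. Related Work

Penalties on the duration of an error include the age of incorrect information (AoII) [3], with recent push-based results in [4], and the age of consecutive error [2]. MAP and related estimators have been studied for pull-based systems in [5]–[7]. There the receiver decides when to query, so an empty slot says nothing about the source.

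That silence carries information is well known in the joint design of sensors and estimators [8]–[10]. In those problems both parties share one objective. Here the receiver minimizes the current error probability, while the sensor minimizes the lasting impact. Influencing a Bayesian receiver through a committed disclosure rule is the subject of Bayesian persuasion [11], which has been extended to Markov states in [12]–[14]. The inference drawn from a silence that may be involuntary goes back to Dye [15]; see [16] for a recent dynamic model. We take these ideas from that literature. Critical loss probabilities are also familiar from Kalman filtering [17], where they arise from unstable dynamics.

The closest works are [1] and [2]. We go beyond them in two ways. First, they give a sufficient condition for finite cost, whereas we characterize feasibility for the exact MAP receiver at every noncritical $p_f$. Second, their switching policies never transmit while the estimate is correct. We show that such transmissions can lower the cost by an unbounded factor. The results of [1] concern the age-based estimator defined below, and our proofs do not use them.

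## III. System Model and Problem Formulation

### A. System Model

The source $\{X_t\}$ is an irreducible aperiodic Markov chain on a set $\mathbb X$ of $N\ge2$ states, with transition matrix $M$ and stationary distribution $\mu$. We fix a state $m$ that maximizes $\mu$. The receiver knows $X_0$, and slot $0$ counts as a delivery.

In slot $t$, the sensor chooses $U_t\in\{0,1\}$, possibly at random, based on $(X_{0:t},Y_{1:t-1},U_{1:t-1})$. These rules form its policy $\pi$. The channel states $H_t$ are i.i.d. and independent of the source and the sensor's randomization, with $\Pr[H_t=0]=p_f=1-p_s$. We assume $0<p_f<1$, except that Section IV-E allows $p_f=0$.

If $U_tH_t=1$, the receiver observes $Y_t=X_t$. Otherwise it observes $Y_t=\mathcal E$, and the slot is called *silent*. An erasure thus looks the same as an idle slot.

The receiver knows $\pi$ and uses the *exact MAP estimator*
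$$
b_t(x)=\Pr{}^\pi[X_t=x\mid Y_{1:t}],\qquad \hat X_t\in\arg\max_x b_t(x). \tag{1}
$$
Ties are broken by any fixed rule.

Let $Z_t$ be the last delivered state and $\Theta_t$ its age. For comparison, the *age-based estimator* of [1] maximizes $M^{\Theta_t}_{Z_t,x}$ over $x$, and the *zero-order hold* (ZOH) estimator outputs $Z_t$. Unless stated otherwise, the receiver is (1).

### B. Performance Measure

The error holding time $\Delta_t$ is $0$ if $X_t=\hat X_t$. Otherwise it is the number of consecutive slots, ending at $t$, in which the pair $(X,\hat X)$ has had its current value. An error costs $c_t=\rho_{X_t,\hat X_t}(\Delta_t)$, and a correct estimate costs $c_t=0$. The penalties $\rho_{i,j}$ are finite, nonnegative and nondecreasing.

A change of estimate resets $\Delta_t$ even if the new estimate is also wrong. We therefore also consider the *strict holding time* $\tilde\Delta_t\ge\Delta_t$. It counts the consecutive slots, ending at $t$, in which the source has equalled $X_t$ and the estimate has not. The two holding times agree for binary sources.

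### C. Problem Formulation

Define
$$
\mathcal J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[c_t],\qquad
F(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[U_t].
$$
The optimal cost under a budget $F$ is
$$
\mathcal J^*(F)=\inf\{\mathcal J(\pi):F(\pi)\le F\}.
$$

A receiver free to output anything could bound $\Delta_t$ by cycling through the states. The receiver (1) must always report a most probable state. The issue is whether the sensor can make that state change.

We write $\|\cdot\|$ for the $\ell_1$ norm and $\langle\nu\rangle=\nu/\|\nu\|$. Beliefs are row vectors. Inequalities and maxima of vectors are entrywise.

## IV. Structural Results

We first describe the beliefs that silence can induce. We then derive the feasibility conditions, the price of steering, and the results for symmetric sources.

### A. Beliefs Induced by Silence

**Definition 1.** A *$p$-plan* of length $n$ is a product $P=MD_1MD_2\cdots MD_n$, where each $D_k$ is diagonal with diagonal entries in $[p,1]$. A *plan* means a $p_f$-plan.

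**Lemma 1.** Fix a policy and a history $y_{1:t}$ of positive probability, and let
$$
\nu_n(x)=\Pr[X_{t+n}=x,\ Y_{t+1}=\dots=Y_{t+n}=\mathcal E\mid y_{1:t}].
$$
Then $\nu_n=b_tP$ for a plan $P$ of length $n$. The $n$ slots are all silent with probability $\|b_tP\|$, in which case the belief is $\langle b_tP\rangle$. Conversely, the sensor can realize every plan.

*Proof:* By the Markov property, $\nu_k(x)=(\nu_{k-1}M)(x)\,(1-p_su_k(x))$. Here $u_k(x)$ is the probability of transmitting in slot $t+k$, given $X_{t+k}=x$ and the receiver's history. Conversely, the sensor can transmit in state $x$ with probability $(1-D_k(x,x))/p_s$. ∎

The next lemma is the classical forgetting property of products of positive matrices [18, Ch. 3]. Fix $k_0$ with $M^{k_0}>0$, and put $\varepsilon_p=p^{k_0}\min_{x,y}M^{k_0}_{x,y}$.

**Lemma 2.** Let $0<p<1$, let $P$ be a $p$-plan of length $n\ge k_0$, and let $b,b'$ be beliefs. Every entry of $\langle bP\rangle$ is at least $\varepsilon_p$, and
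$$
\|\langle bP\rangle-\langle b'P\rangle\|\le2(1-\varepsilon_p)^{\lfloor n/k_0\rfloor}.
$$

*Proof:* See Appendix A. ∎

For a column vector $f$, define
$$
\Psi_pf=M\max\{f,pf\}.
$$
This map is monotone in $f$. Moreover, $MDf\le\Psi_pf$ for every admissible $D$, with equality if $D$ equals $1$ where $f\ge0$ and $p$ elsewhere. By induction,
$$
Pf\le\Psi_p^nf\quad\text{for every $p$-plan $P$ of length $n$, with equality for some $P$.} \tag{2}
$$

**Definition 2.** For $j\ne m$, let $f_j$ equal $1$ at $j$, $-1$ at $m$, and $0$ elsewhere. Set
$$
p_j^*=\sup\{p\in(0,1):\Psi_p^nf_j>0\text{ for some }n\}.
$$
The *critical erasure probability* is $p^*=\max_{j\ne m}p_j^*$.

By (2), $\Psi_p^nf_j>0$ means that $n$ silent slots can make $j$ more probable than $m$ from every initial belief.

**Lemma 3.** Let $j\ne m$ and $p\in(0,1)$.

i. If $p<p_j^*$, then $\Psi_p^nf_j>0$ for all large $n$. If $p>p_j^*$, then $\Psi_p^nf_j<0$ for all large $n$.

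ii. We have $p_j^*\ge\max\{\mu_j/\mu_m,\ M_{j,j}/(2-M_{j,j})\}$. Moreover, $p_j^*=1$ if and only if $\mu_j=\mu_m$.

iii. For a binary source with $M_{m,j}=\eta$ and $M_{j,j}=s$, where $0<\eta<s$ and $\eta+s<1$,
$$
p^*=\frac{s+\eta}{2-s-\eta}.
$$

*Proof:* See Appendix A. ∎

Part (i) gives a test for locating $p_j^*$: iterate $\Psi_p$ on $f_j$ until all entries have the same strict sign. The test terminates whenever $p\ne p_j^*$.

### B. Existence of a Feasible Policy

**Theorem 1.** Let $F>0$.

i. If $p_f<p^*$, there are a policy with $F(\pi)\le F$ and a constant $L$ such that, with probability one, $\Delta_t\le L$ for all $t$. Hence $\mathcal J^*(F)<\infty$ for all penalties.

ii. If $p_f>p^*$, then $\mathcal J^*(F)<\infty$ if and only if
$$
\sum_{\delta\ge1}\rho_{i,m}(\delta)(M_{i,i}p_f)^\delta<\infty\quad\text{for all }i\ne m. \tag{3}
$$

*Proof:* See Appendix B. ∎

Thus no growth condition is needed below $p^*$, and only the penalties $\rho_{i,m}$ matter above it. If $\mu$ has two maximizers, as it does for every doubly stochastic source, part (i) applies to every $p_f<1$.

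### C. A Source-Independent Growth Limit

A large $M_{i,i}$ makes (3) harder to satisfy. By Lemma 3.ii, it also makes steering easier. The worst source balances these two effects.

**Theorem 2.** Let $\rho_{i,j}=\rho$ for all $i\ne j$, and put
$$
a=\limsup_{\delta\to\infty}\rho(\delta)^{1/\delta},\qquad a^*=\frac{1+p_f}{2p_f^2}.
$$

i. If $a\le a^*$, then for every source and every $F>0$, some deterministic policy with $F(\pi)\le F$ has finite cost. This remains true if errors cost $\rho(\tilde\Delta_t)$.

ii. If $a>a^*$, there is a binary source for which every policy has infinite cost.

iii. For the age-based and ZOH estimators, (i) and (ii) hold with $1/p_f$ in place of $a^*$.

*Proof:* See Appendix C. ∎

Since $a^*\ge p_f^{-3/2}$, steering raises the tolerable exponent $\log a$ by at least one half of its value. Because the result holds for $\tilde\Delta_t$, this gain does not rely on exchanging one wrong estimate for another.

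### D. The Price of Steering

**Assumption 1.** The state $m$ is the unique maximizer of $\mu$. Moreover, $p_f<p^*$, and $p_f\ne p_j^*$ for all $j\ne m$.

Let $\mu'=\max_{j\ne m}\mu_j$, and define
$$
\kappa=\frac1{p_s}\inf\big\{1-\|\mu P\|:\ P\text{ is a plan and }\mu Pf_j>0\text{ for some }j\ne m\big\}. \tag{4}
$$
Starting from belief $\mu$, this is the infimal expected number of transmissions that forces either a delivery or a state strictly more probable than $m$. Let $F^*(L)$ be the infimum of $F(\pi)$ over the policies under which $\Delta_t\le L$ for all $t$ with probability one.

**Theorem 3.** Let Assumption 1 hold.

i. We have $(\mu_m-\mu')/p_s\le\kappa\le1/p_s$. The first inequality is an equality if $p_f<\mu'/\mu_m$.

ii. If $M_{i,i}>0$ for some $i\ne m$, then
$$
\lim_{L\to\infty}L\,F^*(L)=\kappa.
$$

iii. Suppose that $a_i=\lim_{\delta\to\infty}\rho_{i,m}(\delta)^{1/\delta}$ exists and is finite for each $i\ne m$, and that $\Gamma=\max_{i\ne m}a_iM_{i,i}p_f>1$. Then
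$$
\lim_{F\downarrow0}F\log\mathcal J^*(F)=\kappa\log\Gamma.
$$

*Proof:* See Appendix D. ∎

When $p_f<\mu'/\mu_m$, a simple policy approaches the limit in (ii). After about $L$ idle slots, the sensor transmits with probability slightly above $(1-\mu'/\mu_m)/p_s$ if the current estimate is *correct*. It stays idle if the estimate is *wrong*. A switching policy does the opposite.

### E. Symmetric Sources

As in [1, Cor. 2], let $M_{i,j}=\sigma$ and $\rho_{i,j}=\rho$ for all $i\ne j$. Assume $0<\sigma<1/N$ and $0\le p_f<1$. Define
$$
s=1-(N-1)\sigma,\qquad \beta=1-N\sigma,\qquad r=sp_f,
$$
$$
F_1=\frac{(N-1)\sigma}{1-\beta p_f},\qquad
\bar\rho=(1-r)\sum_{\delta\ge1}r^{\delta-1}\rho(\delta),\qquad
\phi(F)=1-\frac1N-\frac{p_sF}{N\sigma}.
$$
Here $F_1$ is the frequency of the policy that transmits on every mismatch.

**Theorem 4.** The following hold for this source.

i. For every $\rho$, we have $\mathcal J^*(0)=(1-1/N)\rho(1)$. This value is attained by a policy whose total number of transmissions has finite mean.

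ii. If $\bar\rho<\infty$ and $0\le F\le F_1$, then
$$
\rho(1)\phi(F)\ \le\ \mathcal J^*(F)\ \le\ \rho(1)\phi(F)+p_f\big(\bar\rho-\rho(1)\big)F. \tag{5}
$$

*Proof:* See Appendix E. ∎

On a lossless channel, the optimal cost therefore depends on the penalty only through $\rho(1)$.

**Corollary 1.** For this source, consider policies that never transmit when $X_t=Z_{t-1}$, such as threshold policies and their mixtures. Under them, the exact MAP, age-based and ZOH estimators coincide. If $\rho(\delta)s^\delta$ is unbounded, the best cost among these policies tends to infinity as $F\downarrow0$, whereas $\mathcal J^*(F)\le(1-1/N)\rho(1)$.

*Proof:* We have $(bM)(x)=\beta b(x)+\sigma$ with $\beta>0$, and silence does not reduce the entry of $Z_{t-1}$. By induction, the last delivered state is the unique maximizer of the belief. It also maximizes the corresponding row of every power of $M$.

Given the past up to $t-\delta$, choose $i\ne\hat X_{t-\delta}$. The source spends the next $\delta$ slots in $i$ with probability at least $\sigma s^{\delta-1}$. If it does and no transmission occurs, then $\Delta_t\ge\delta$. Hence $\mathcal J(\pi)\ge\rho(\delta)\big(\sigma s^{\delta-1}-\delta F(\pi)\big)$ for every $\delta$. ∎

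## V. Numerical Results

All values in this section are evaluations of closed-form expressions.

### A. Critical Probability and Price of Steering

The binary source $M=(0.8,0.2;\,0.3,0.7)$ of [1] has $p^*=9/11$. It tolerates every penalty whenever fewer than $81\%$ of the packets are lost.

The three-state source of [1] has $\mu=(38,14,11)/63$ and diagonal $(0.85,0.65,0.7)$, and is studied at $p_f=0.3$. Lemma 3.ii gives $p_j^*>0.48$ for both $j\ne m$, so Assumption 1 holds. Since $0.3<14/38$, Theorem 3 gives $\kappa=80/147\approx0.544$. On this channel, Theorem 2 raises the source-independent growth limit from $3.33$ to $7.22$.

### B. Performance Comparison

The symmetric example of [1] has $N=3$, $\sigma=0.1$, $p_f=0.3$ and $\rho(\delta)=1.2e^{0.55\delta}+0.3$. Consider the threshold policy that transmits from the $\tau$-th slot of a mismatch onward.

A mismatch reaches holding time $\delta$ with probability $w_\delta=s^{\delta-1}p_f^{(\delta-\tau+1)^+}$. The rate $\chi$ at which mismatches begin satisfies $\chi=\sigma(N-1-\chi\sum_\delta w_\delta)$. The policy has $F=\chi s^{\tau-1}/(1-r)$ and $\mathcal J=\chi\sum_\delta w_\delta\rho(\delta)$.

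| $\tau$ | $F$ | Threshold cost | Lower bound in (5) | Upper bound in (5) |
|---|---|---|---|---|
| 1 | 0.2532 | 0.228 | 0.181 | 0.228 |
| 2 | 0.1860 | 0.699 | 0.553 | 0.588 |
| 4 | 0.1066 | 1.99 | 0.995 | 1.015 |
| 7 | 0.0500 | 6.03 | 1.309 | 1.318 |
| 14 | 0.0098 | 60.7 | 1.532 | 1.534 |

By Corollary 1, every column refers to the same receiver (1).

## VI. Conclusion

An exact MAP receiver can be steered by silence, and this changes which lasting impacts are tolerable. We characterized feasibility on both sides of a critical erasure probability and found the sharp source-independent growth limit. Under nondegeneracy conditions, we also determined the asymptotic price of a deadline. These results assume that the receiver knows the model and the policy. Feasibility at $p_f=p^*$ and the gap in (5) for $p_f>0$ remain open.

## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* Write $P=A_0A_1\cdots A_R$, where $R=\lfloor n/k_0\rfloor$ and $A_1,\dots,A_R$ have length $k_0$. These $R$ matrices have entries in $[\varepsilon_p,1]$ and row sums at most $1$. For $\nu\ge0$, we have $(\nu A_R)(x)\ge\varepsilon_p\|\nu\|\ge\varepsilon_p\|\nu A_R\|$. This proves the first claim.

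Put $h_R=\mathbf 1$ and $h_{k-1}=A_kh_k$. The matrices
$$
K_k(x,y)=\frac{A_k(x,y)h_k(y)}{h_{k-1}(x)}
$$
are stochastic and satisfy $K_k(x,y)\ge\varepsilon_ph_k(y)/\|h_k\|$. Each therefore contracts the $\ell_1$ distance between probability vectors by the factor $1-\varepsilon_p$. Finally, $\langle bP\rangle=\tilde bK_1\cdots K_R$ for the probability vector $\tilde b(x)\propto(bA_0)(x)h_0(x)$. ∎

The following lemma is also used in Appendix C.

**Lemma 4.** Let $0<p<1$, and let $j\in\mathbb X$ satisfy $M_{j,j}\ge2p/(1+p)$. Let $D$ equal $1$ at $j$ and $p$ elsewhere. For all large $n$ and every belief $b$, the $j$-th entry of $\langle b(MD)^n\rangle$ exceeds $1/2$.

*Proof:* The matrix $MD$ is primitive. Hence $\langle b(MD)^n\rangle$ converges, uniformly in $b$, to a probability vector $v>0$ with $vMD=\lambda v$. By irreducibility, $\lambda v_j=(vM)_j>M_{j,j}v_j$, so $\lambda>2p/(1+p)$. Summing the entries of $vM=\lambda vD^{-1}$ gives
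$$
v_j+\frac{1-v_j}{p}=\frac1\lambda<\frac12+\frac1{2p}.
$$
The left side decreases in $v_j$, so $v_j>1/2$. ∎

*Proof of Lemma 3, part (i):* The map $\Psi_p$ preserves strict positivity and strict negativity, and $\Psi_p^nf$ is nonincreasing in $p$. This settles the case $p<p_j^*$.

Let $p>p_j^*$, and suppose that no iterate is strictly negative. By (2), for every $n\ge k_0$ there are a state $z$ and a $p$-plan $P$ of length $n$ with $P_{z,j}\ge P_{z,m}$. Fix $p'\in(p_j^*,p)$, and multiply the $m$-th entry of the last diagonal factor by $p'/p$. This gives a $p'$-plan $P'$ with $P'_{z,m}\le(p'/p)P'_{z,j}$.

By Lemma 2, the normalized $z$-th row of $P'$ has inner product at least $(1-p'/p)\varepsilon_{p'}$ with $f_j$. The other normalized rows are within $2(1-\varepsilon_{p'})^{\lfloor n/k_0\rfloor}$ of that row. Hence $P'f_j>0$ for large $n$. By (2), this contradicts $p'>p_j^*$.

*Part (ii):* Let $D$ equal $p$ at $m$ and $1$ elsewhere. Then $M^nDf_j\to(\mu_j-p\mu_m)\mathbf 1$, so $p_j^*\ge\mu_j/\mu_m$. The other lower bound follows from Lemma 4. If $\mu_j<\mu_m$, then $M^nf_j<0$ for some $n$. By continuity, $\Psi_p^nf_j<0$ for all $p$ near $1$, so $p_j^*<1$.

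*Part (iii):* If the odds of $j$ against $m$ are $u\in[0,\infty]$, their largest possible value after one silent slot is
$$
h(u)=\frac{\eta+su}{p\,(1-\eta+(1-s)u)}.
$$
Since $s>\eta$, the function $h$ is increasing, so its $n$-th iterate gives the largest odds after $n$ slots. It is also concave and bounded, with $h(0)>0$. Its iterates therefore converge to its unique positive fixed point. That point exceeds $1$ if $h(1)>1$ and is below $1$ if $h(1)<1$. Solving $h(1)=1$ gives the formula. ∎

## Appendix B: Proof of Theorem 1

*Part (i):* By Lemma 3 and (2), there are $j\ne m$ and a plan $P$ with $Pf_j>0$. After a silent run of $P$, the estimate differs from $m$.

Let $P'=M^kD$, where $D$ equals $1$ at $m$ and $p_f$ elsewhere. For large $k$, every row of $P'$ has its unique maximum at $m$. After a silent run of $P'$, the estimate is $m$.

Let $n$ be the length of $PP'$. Divide time into frames of $\ell\ge\max\{n,n/F\}$ slots. Run $PP'$ in the first $n$ slots of each frame, and stay idle otherwise. Then $F(\pi)\le F$. During those $n$ slots, either a packet arrives or the estimate changes, so one of them has $\Delta_t\le1$. Hence $\Delta_t\le\ell+n$ for all $t$.

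*Part (ii):* By Lemmas 1 and 3 and (2), there is an $n_0$ such that, under every policy, the estimate is $m$ after any $n_0$ consecutive silent slots.

For necessity, fix $i\ne m$ and consider the event
$$
X_{t-\delta}\ne i,\qquad X_{t-\delta+1}=\dots=X_t=i,\qquad H_k=0\ \text{ for }t-\delta-n_0<k\le t.
$$
On this event, $(X_t,\hat X_t,\Delta_t)=(i,m,\delta)$. As $t\to\infty$, its probability tends to $\mu_i(1-M_{i,i})M_{i,i}^{\delta-1}p_f^{\delta+n_0}$. The events are disjoint for different $\delta$. If the series in (3) diverges, Fatou's lemma gives $\mathbb E[c_t]\to\infty$.

For sufficiency, use the following *back-off policy*. After each delivery, stay idle for $\ell$ slots, and then transmit in every slot until the next delivery. Deliveries are more than $\ell$ slots apart, and each attempt succeeds with probability $p_s$. Hence $F(\pi)\le1/(p_s\ell)$, which is at most $F$ for large $\ell$.

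If $\tilde\Delta_t\ge\delta$, the last $\delta$ slots were silent and the source was constant in them. The sensor transmitted in the last $(\delta-\ell)^+$ of these slots. Therefore
$$
\Pr[X_t=i,\ \tilde\Delta_t\ge\delta]\le M_{i,i}^{\delta-1}p_f^{\delta-\ell}. \tag{B1}
$$
Errors with $\hat X_t\ne m$ have $\Delta_t<n_0$. The remaining errors have bounded expected cost by (3) and (B1). ∎

## Appendix C: Proof of Theorem 2

*Part (i):* Let $\mathbb A=\{j:M_{j,j}\ge2p_f/(1+p_f)\}$. Choose $n$ so that Lemma 4 applies, with $p=p_f$, to every $j\in\mathbb A$.

After each delivery, the sensor stays idle for $\ell$ slots. Until the next delivery, it then cycles through $\mathbb A$, giving each $j$ a block of $n$ slots. In the block of $j$, it transmits if and only if $X_t\ne j$. If $\mathbb A$ is empty, it uses the back-off policy. As before, $F(\pi)\le1/(p_s\ell)$.

By Lemma 4, a silent block of $j$ ends with estimate $j$. Any $\ell+nN$ consecutive silent slots contain the end of such a block for every $j\in\mathbb A$. Thus $\tilde\Delta_t\le\ell+nN$ whenever $X_t\in\mathbb A$.

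In a state $i\notin\mathbb A$, the sensor always transmits once the idle period is over, so (B1) holds. Since $M_{i,i}p_f<1/a^*$ and $a\le a^*$, the root test shows that the cost is finite.

*Part (ii):* Choose $s<2p_f/(1+p_f)$ with $asp_f>1$. Then $s/(2-s)<p_f$. For small $\eta$, the source of Lemma 3.iii has $p^*<p_f$. Its series (3) diverges, and Theorem 1.ii applies.

*Part (iii):* Under the back-off policy, (B1) holds for both estimators. Since $M_{i,i}<1$, the cost is finite when $a\le1/p_f$.

If $a>1/p_f$, take a symmetric binary source with self-transition probability $s\in(1/2,1)$ such that $asp_f>1$. Both estimators then output $Z_t$. Given the past up to $t-\delta$, consider the event that the source spends the next $\delta$ slots in the state other than $\hat X_{t-\delta}$, while $H=0$ throughout. Its probability is at least $(1-s)s^{\delta-1}p_f^\delta$. Hence $\mathcal J(\pi)\ge(1-s)s^{\delta-1}p_f^\delta\rho(\delta)$ for every $\delta$, and the right side is unbounded. ∎

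## Appendix D: Proof of Theorem 3

If $b$ is a probability vector and $0\le\nu\le b$ with $\nu\ne0$, then
$$
\|\langle\nu\rangle-b\|\le\|\langle\nu\rangle-\nu\|+\|\nu-b\|=2(1-\|\nu\|). \tag{D1}
$$
The constants $C_1,C_2,C_3$ below depend only on $M$ and $p_f$.

*Part (i):* The set in (4) is nonempty because $p_f<p^*$, so $\kappa\le1/p_s$. Every plan satisfies $\mu P\le\mu$. If $\mu Pf_j>0$, then
$$
1-\|\mu P\|\ge\mu_m-(\mu P)_m\ge\mu_m-\mu_j.
$$
If $p_f<\mu'/\mu_m$, this bound is approached by one-slot plans that multiply only the $m$-th entry, by a factor just below $\mu'/\mu_m$.

*Parts (ii) and (iii):* Steps 1–3 prove the lower bounds, and Step 4 proves the upper bounds.

*Step 1: A small frequency keeps the belief near $\mu$.* Let $\xi_t=b_t-b_{t-1}M$, and let $q$ be the probability of a delivery in slot $t$ given $Y_{1:t-1}$. By (D1), $\|\xi_t\|\le2q$ if the slot is silent. Otherwise $\|\xi_t\|\le2$. Hence $\mathbb E\|\xi_t\|\le4p_s\mathbb E[U_t]$. Now
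$$
b_t-\mu=(b_0-\mu)M^t+\sum_{k=1}^t\xi_kM^{t-k},
$$
and the powers of $M$ decay geometrically on zero-sum row vectors. Thus, for every policy,
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|b_t-\mu\|\le C_1F(\pi). \tag{D2}
$$

*Step 2: The price is stable under perturbation of the belief.* Choose $n_0\ge k_0$ such that $\Psi_{p_f}^nf_j<0$ for all $n\ge n_0$ and all $j$ with $p_j^*<p_f$. Let $P$ be a plan of length at least $n_0$, and let $b$ be a belief with $bPf_j\ge0$ for some $j\ne m$. We claim that
$$
1-\|bP\|\ge p_s\kappa-C_2\|b-\mu\|. \tag{D3}
$$

The set $\mathcal C=\{\mu P':P'\text{ a plan}\}$ is convex. Indeed, two plans can be padded on the left with factors $M$ to have equal length, because $\mu M=\mu$. For a fixed length, the attainable sequences are exactly those satisfying the linear constraints $\nu_0=\mu$ and $p_f\nu_{k-1}M\le\nu_k\le\nu_{k-1}M$.

By the choice of $n_0$ and Assumption 1, the state $j$ has $p_j^*>p_f$. For each such $j$, fix $\nu^j\in\mathcal C$ with $g_j=\nu^jf_j>0$. Let $C_2=1+\max_j1/g_j$ and $d=\|b-\mu\|$.

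If $d\ge g_j$, then (D3) holds because $p_s\kappa\le1$. Otherwise, take $w\in(d/g_j,1]$ and put $\nu=(1-w)\mu P+w\nu^j\in\mathcal C$. Since $\mu Pf_j\ge-d$, we have $\nu f_j\ge-d+wg_j>0$. By (4),
$$
1-p_s\kappa\ge\|\nu\|\ge\|bP\|-d-w.
$$
Letting $w\downarrow d/g_j$ proves (D3).

*Step 3: Lower bounds.* Fix $L$. Let $G_t$ be the event that, if no further packet arrives after slot $t$, the estimate will be $m$ in all the slots $t+n_0,\dots,t+n_0+L$. This event is determined by $Y_{1:t}$.

Outside $G_t$, Lemma 1 and (D3) bound the probability of a delivery in the next $n_0+L$ slots from below. Taking expectations gives
$$
p_s\sum_{k=1}^{n_0+L}\mathbb E[U_{t+k}]\ge p_s\kappa\,(1-\Pr[G_t])-C_2\,\mathbb E\|b_t-\mu\|.
$$
Let $\gamma=\liminf_T\frac1T\sum_{t\le T}\Pr[G_t]$. Averaging over $t$ and using (D2), we obtain
$$
(L+C_3)F(\pi)\ge\kappa(1-\gamma). \tag{D4}
$$

Fix $i\ne m$, and let $c=p_f^{n_0}\min_{x,y}M^{n_0}_{x,y}>0$. Consider the event that $H=0$ in the $n_0+L$ slots after $t$ and that the source is in $i$ during the last $L+1$ of them. Given the past, its probability is at least $c(M_{i,i}p_f)^L$. Together with $G_t$, it produces an error $(i,m)$ with holding time greater than $L$.

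If $M_{i,i}>0$ and the policy guarantees $\Delta_t\le L$, it follows that $\gamma=0$. Hence $F^*(L)\ge\kappa/(L+C_3)$.

For (iii), fix $\epsilon\in(0,1)$. For small $F$, take $L=\lfloor(1-\epsilon)\kappa/F-C_3\rfloor$. By (D4), every policy with $F(\pi)\le F$ has $\gamma\ge\epsilon$, and so
$$
\mathcal J(\pi)\ge c\,\epsilon\,(M_{i,i}p_f)^L\rho_{i,m}(L).
$$
Choosing $i$ to attain $\Gamma$ and letting $\epsilon\downarrow0$ gives $\liminf_{F\downarrow0}F\log\mathcal J^*(F)\ge\kappa\log\Gamma$.

*Step 4: Upper bounds.* Fix $\epsilon>0$. Choose $j\ne m$ and a plan $P$, of length $n$, such that $b=\mu$ satisfies
$$
bPf_j>0,\qquad 1-\|bP\|<p_s(\kappa+\epsilon). \tag{D5}
$$
Choose $\zeta>0$ such that every belief within $\zeta$ of $\mu$ satisfies (D5) and has unique maximizer $m$. Choose $k_1$ such that $\|bM^k-\mu\|\le\zeta/2$ for all beliefs $b$ and all $k\ge k_1$.

Let $\ell$ be large and $\tau=\lceil\sqrt\ell\,\rceil$. The policy works in rounds. A round consists of $\ell$ waiting slots followed by the plan $P$, and it ends early at a delivery. In waiting slot $k$, the sensor transmits if and only if $k>\tau$ and the source has been constant over slots $k-\tau,\dots,k$ of the round.

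Condition on the receiver's history at the start of a round. The expected number of transmissions while waiting is at most $\omega=\ell(\max_iM_{i,i})^\tau$, which tends to $0$ as $\ell\to\infty$. For large $\ell$, (D1) shows that the belief after $k$ silent waiting slots is within $\zeta$ of $\mu$ whenever $k_1\le k\le\ell$. As long as the round is silent, the estimate is therefore $m$ in slots $k_1,\dots,\ell$, and differs from $m$ in slot $\ell+n$.

By (D5), a round uses at most $\omega+\kappa+\epsilon$ transmissions in conditional expectation. Its conditional expected length is at least $(1-\omega)\ell$. If $K$ rounds start by time $T$, then $(1-\omega)\ell\,\mathbb E[K]\le T+\ell+n$. Hence, for large $\ell$,
$$
F(\pi)\le(\kappa+2\epsilon)/\ell. \tag{D6}
$$

An error run consists of silent slots with a constant estimate. It cannot contain both slot $\ell$ and slot $\ell+n$ of one round, so $\Delta_t\le\ell+2n$. Taking $\ell=L-2n$ and letting $\epsilon\downarrow0$ completes (ii). This part of the argument also works if the sensor never transmits while waiting.

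For (iii), a run with an estimate other than $m$ lasts at most $n+k_1$ slots. Any run of length $\delta$ meets at most three rounds. In each of them, the sensor transmits in all waiting slots of the run, except possibly the first $\tau$. So $H=0$ in at least $\delta-3(\tau+n)$ slots, whose positions are determined by the history before the run. Therefore
$$
\Pr[X_t=i,\ \Delta_t=\delta]\le M_{i,i}^{\delta-1}p_f^{\delta-3(\tau+n)}.
$$
It follows that
$$
\mathcal J(\pi)\le\max_{i\ne i'}\rho_{i,i'}(n+k_1)+p_f^{-3(\tau+n)}\sum_{i\ne m}\sum_{\delta\le\ell+2n}M_{i,i}^{\delta-1}p_f^\delta\rho_{i,m}(\delta)=\Gamma^{\ell+o(\ell)}.
$$
Take $\ell=\lceil(\kappa+2\epsilon)/F\rceil$ in (D6). Letting $F\downarrow0$ and then $\epsilon\downarrow0$ completes (iii). ∎

## Appendix E: Proof of Theorem 4

*Lower bound:* Let $A_t=\Pr[\hat X_t=X_t]=\mathbb E[\max_xb_t(x)]$. Given $Y_{1:t-1}$, the probability that slot $t$ is silent and correct is at most
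$$
\max_x(b_{t-1}M)(x)=\beta\max_xb_{t-1}(x)+\sigma.
$$
Thus $A_t\le\beta A_{t-1}+\sigma+p_s\mathbb E[U_t]$. Averaging shows that the error frequency is at least $\phi(F(\pi))$. Each error costs at least $\rho(1)$, which proves the lower bounds in (i) and (ii).

The upper bounds use two modes of operation.

*Steering mode:* Fix $w\in(\sqrt{p_f},1)$, and put $\epsilon_t=(1-w)2^{-t}$. In slot $t$, let $v=b_{t-1}M$. If $\min v<w\max v$, the sensor stays idle.

Otherwise the slot is called *active*. Let $j$ be the successor of $\hat X_{t-1}$ in a fixed cyclic order of $\mathbb X$. The sensor chooses the diagonal factor $D$ of Lemma 1 so that
$$
(vD)(j)=\min v,\qquad (vD)(x)=(1-\epsilon_t)\min v\quad(x\ne j).
$$
The entries of $D$ lie in $[w^2,1]\subset[p_f,1]$, so this is admissible. After silence, the estimate changes to $j$. Thus an active slot has $\Delta_t\le1$ and conditional expected cost at most $(1-1/N)\rho(1)$.

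Since $bM^k$ converges to the uniform distribution uniformly in $b$, there is an $n_1$ such that at most $n_1$ idle slots occur in succession. Multiplication by $M$ does not decrease the ratio of the smallest entry to the largest. Hence a silent active slot $t-1$ is followed by an active slot, whose delivery probability is at most $\epsilon_{t-1}+\epsilon_t$.

Let $K$ be the number of deliveries in a finite phase of this mode. At most $K+1$ active slots do not follow a silent active slot of the phase. Each of them delivers with probability at most $1-w^2$. Hence
$$
\mathbb E[K]\le(1-w^2)(\mathbb E[K]+1)+2,\qquad\text{so}\qquad\mathbb E[K]\le3/w^2.
$$
The expected number of transmissions is $\mathbb E[K]/p_s$, and there are at most $n_1(K+1)$ idle slots. Both means are bounded independently of the phase length and the initial belief. After the first $n_1+1$ slots of the phase, $\Delta_t\le n_1+1$. Using this mode forever proves (i).

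*Tracking mode:* The sensor transmits if and only if $X_t\ne\hat X_{t-1}$. The state $\hat X_{t-1}$ maximizes $b_{t-1}M$, and silence reduces every other entry. Hence the estimate is unchanged in a silent slot, and an error occurs exactly when a transmission fails.

Within a tracking phase, $u_t=\mathbb E[U_t]$ satisfies $u_{t+1}=(N-1)\sigma+\beta p_fu_t$, so $u_t\to F_1$ geometrically. An existing error persists through a tracking slot with conditional probability $r$. As the phase proceeds,
$$
\Pr[\Delta_t\ge\delta]=r^{\delta-1}p_fu_{t-\delta+1}\to r^{\delta-1}p_fF_1, \tag{E1}
$$
uniformly in the initial conditions.

*Time sharing:* Let $0<F\le F_1$, and fix $0<\alpha<F/F_1$. In each frame of $\ell$ slots, use the tracking mode for $\lfloor\alpha\ell\rfloor$ slots and the steering mode for the rest.

For large $\ell$, an error run meets at most two steering phases, each in at most $n_1+1$ slots. Hence $\Pr[\Delta_t\ge\delta]\le r^{\delta-2n_1-3}$ for all $t$ and all $\delta>2n_1+3$. Since $\bar\rho<\infty$, the costs $c_t$ are uniformly integrable. By (E1), the expected cost per tracking slot tends to $p_fF_1\bar\rho$. As $\ell\to\infty$,
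$$
F(\pi)\le\alpha F_1+o(1),\qquad
\mathcal J(\pi)\le\alpha p_fF_1\bar\rho+(1-\alpha)(1-1/N)\rho(1)+o(1).
$$
The policy meets the budget for large $\ell$. Finally, $\phi$ is affine, with $\phi(0)=1-1/N$ and $\phi(F_1)=p_fF_1$. Letting $\alpha\uparrow F/F_1$ gives the upper bound in (5). ∎
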